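# Inverse Linear Quadratic Gaussian Games: Sharp Transferability under Shared Constraints and Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well costs identified from one generalized Nash equilibrium of a constrained linear quadratic Gaussian game transfer to new dynamics. We consider bounded games sampled in a large number $T$ of steps on a fixed time interval, with shared multipliers and strictly feasible affine constraints on the mean state. Suppose that the constraints have relative degree $r$ and are independent where nearly active. Then a small relative change $\epsilon$ in the dynamics causes a cost value error of order at most $\min\{\epsilon T^{r-1},\epsilon^{r/(2r-1)}\}$. Without this structure, the order is at most $\sqrt\epsilon$. The constants depend neither on $T$ nor on the number of constraints. The costs are computed by a semidefinite program, and the bounds hold for every strongly monotone expert game. Without monotonicity, they hold for all but an arbitrarily small fraction of a finite-dimensional family of linear costs. Two-player games with time-varying data show that no method improves the first rate, or the second when $T\ge\epsilon^{-1/2}$. For acceleration-controlled cars with a collision constraint, the worst-case exponent, uniformly in $T$, is exactly $2/3$.

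## I. Introduction

The main reason to identify the costs of interacting agents is to reuse them. Costs learned from one set of vehicles should predict how different vehicles would interact. Such interactions are often governed by shared constraints, for example collision avoidance, so a guarantee for reuse has to cover constraints.

Inverse linear quadratic control goes back to Kalman [5]. The costs that generate a Nash policy have been described for infinite-horizon games [6] and for finite-horizon linear quadratic Gaussian (LQG) games [2]. In finite Markov decision processes, active constraints enlarge the set of consistent rewards by a cone and obstruct generalization [7]. Recent work obtains transferable rewards by selecting several environments [8].

The closest work is that of Ren and Kamgarpour [1], which uses the constrained game of [3]. They characterize the costs and dual values behind a generalized Nash equilibrium. For *unconstrained* games, they bound the transfer error linearly in the perturbation. They leave the constrained case open, because the dual values solve a linear complementarity problem with no known definiteness property.

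Existing sensitivity results do not close this gap. Local stability theory [9], [10] requires regularity of the equilibrium. Nondegeneracy is generic in a fixed dimension [11], but this gives no constant that is uniform in the number of steps. In single-agent control, Lipschitz stability is known for first-order state constraints [12], and for second-order constraints under smooth perturbations that preserve the order [13]. The perturbations in [1] need not be smooth or preserve the order, and the game need not be monotone.

We solve the constrained problem for bounded, strictly feasible games that are sampled finely on a fixed time interval. Our contributions are the following.

- We give a semidefinite program whose output explains the observed equilibrium and defines a strongly monotone game, even if the expert game is not monotone (Proposition 1).
- We prove transferability with constants independent of $T$ (Theorem 1). For independent constraints of relative degree $r$, and perturbations that first enter the $k$th derivative of the constraints, the rate is $\min\{\epsilon T^{r-k},\epsilon^{r/(2r-k)}\}$. For general affine constraints it is $\sqrt\epsilon$. If the expert game is not strongly monotone, we exclude a small fraction of linear costs. We assume neither strict complementarity nor unique dual values.
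- We prove a matching lower bound for every $r$ and $k$, using time-varying weights and perturbations (Theorem 2). It applies to every method, even one that knows all quadratic weights. Thus the worst-case degradation is linear, uniformly in $T$, exactly when $k=r$.

Several ingredients are classical. Square-root stability under perturbation of a convex set is well known [14]. Our refinement uses an approximation argument in the style of Falk [15]. To remove monotonicity, we combine a finite-dimensional reduction, as in Smale's version of Sard's theorem [16], with Dorronsoro's estimate [18] and a decomposition modelled on that of Jones [17].

*Notations:* We write $[T]=\{1,\dots,T\}$ and $h=1/T$. The symbol $|\cdot|$ denotes the Euclidean or spectral norm. For input sequences, $\langle v,z\rangle=h\sum_t v_t^\top z_t$, with norm $\|\cdot\|$. Adjoints use this product for inputs and the Euclidean product for multipliers. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the unweighted sum and maximum. We set $\nabla y_t=(y_{t+1}-y_t)/h$. Constants denoted by $C$ or hidden in $\mathcal O(\cdot)$ never depend on $T$, $\epsilon$ or the number of constraints. The same holds for the thresholds in "large $T$" and "small $\epsilon$".

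## II. Inverse LQG game with shared constraints

As in [1], $N$ players control the system
$$x_{t+1}=A_tx_t+\sum_{i=1}^N B_t^iu_t^i+w_t,\qquad 0\le t<T, \tag{1}$$
where $x_t\in\mathbb R^{n_x}$ and $u_t^i\in\mathbb R^{n_u}$. The variables $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ and $w_t\sim\mathcal N(0,W_t)$ are independent and have positive definite covariances. Player $i$ has the cost
$$\mathcal J^i=\mathbb E\sum_{t=0}^{T-1}\Big(x_{t+1}^\top Q^i_{t+1}x_{t+1}+l_{t+1}^{i\top}x_{t+1}+u_t^{i\top}R_t^iu_t^i\Big), \tag{2}$$
with $Q_t^i\succeq0$ and $R_t^i\succ0$. We collect the parameters in $\theta=(Q,l,R)$ and use the norm
$$|\theta|=\max_i\big(\|Q^i\|_1+\|l^i\|_1+\|R^i\|_\infty/h\big).$$

A joint policy $\pi=(K,v)$ applies $u_t=-K_tx_t+v_t$. Put $B_t=[B_t^1\ \cdots\ B_t^N]$ and $F_t=A_t-B_tK_t$. The mean state satisfies $\bar x_{t+1}=F_t\bar x_t+B_tv_t$. The players share finitely many constraints
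$$g_o=\sum_{t=0}^Tc_{o,t}\bar x_t+d_o\le0, \tag{3}$$
where the $c_{o,t}$ are row vectors. For fixed $K$, we write $g(v)=\Gamma v+g(0)$.

**Definition 1.** A policy is an *equilibrium* if $g\le0$ and there is a shared multiplier $\lambda\ge0$ such that $\lambda^\top g=0$ and each $(K^i,v^i)$ minimizes $\mathcal J^i+\lambda^\top g$ given the other policies.

These are the generalized Nash equilibria studied in [1].

### A. Characterization of the equilibrium

For any gain $K$, set $P_T^i=Q_T^i$ and
$$P_t^i=Q_t^i+K_t^{i\top}R_t^iK_t^i+F_t^\top P_{t+1}^iF_t,\qquad Z_t^i=h^{-1}\big(R_t^iK_t^i-B_t^{i\top}P_{t+1}^iF_t\big). \tag{4}$$
The coupled Riccati equations [4] read $Z=0$. Let $\Phi_t$ have the $(i,j)$ block $B_t^{i\top}P_{t+1}^iB_t^j$, with $R_t^i$ added when $i=j$. Let $\Phi=\operatorname{diag}(\Phi_t)$ and $U_{s,t}=F_{s-1}\cdots F_t$, with $U_{t,t}=I$. Define
$$(Yf)_t^i=h^{-1}B_t^{i\top}\sum_{s>t}U_{s,t+1}^\top f_s^i,\qquad (\Psi v)_s^i=2F_s^\top P_{s+1}^i\sum_{j\ne i}B_s^jv_s^j,$$
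with $(\Psi v)_T=0$, and put
$$M=2\Phi/h+Y\Psi. \tag{5}$$
For an operator $L$ and a sequence $q$, let $\mathrm{VI}(L,q,g)$ denote the system
$$Lv+q+\Gamma^*\lambda=0,\qquad \lambda\ge0,\qquad g(v)\le0,\qquad \lambda^\top g(v)=0. \tag{6}$$

*A policy $(K,v)$ is an equilibrium if and only if $Z=0$ and $v$ solves $\mathrm{VI}(M,Yl,g)$.*

Indeed, for fixed $\lambda$, each player faces an unconstrained LQG problem with nonsingular state covariances. Its optimal gain is unique and is characterized by $Z^i=0$. The remaining problem in $v^i$ is strictly convex. With $\bar u$ the mean input, we have $\partial\mathcal J^i/\partial v_t^i=2R_t^i\bar u_t^i+B_t^{i\top}p_{t+1}^i$, where
$$p_t^i=2Q_t^i\bar x_t+l_t^i-2K_t^{i\top}R_t^i\bar u_t^i+F_t^\top p_{t+1}^i,\qquad p_T^i=2Q_T^i\bar x_T+l_T^i.$$
If $Z=0$, backward induction gives $p_t^i=2P_t^i\bar x_t+\sum_{s\ge t}U_{s,t}^\top(l+\Psi v)_s^i$. The derivative is then $h(Mv+Yl)_t^i$, which yields (6).

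The complementarity matrix in [1] corresponds to $\Gamma M^{-1}\Gamma^*$. From now on, $(A,B)$, $\theta^E$ and $K^E$ denote the expert's dynamics, costs and gain.

**Assumption 1 (bounded sampled game).** There is $\xi\ge1$ such that:

1. $|A_t-I|,|B_t|,|W_t|\le\xi h$, and $|\mu_0|,|\Sigma_0|,\sum_t|c_{o,t}|\le\xi$.
2. $|\theta^E|\le\xi$ and $R_t^i\succeq(h/\xi)I$. The Riccati equations have a solution with $\|K^E\|_\infty\le\xi$.
3. Under $K^E$, some $v^\circ$ with $\|v^\circ\|\le\xi$ satisfies $g_o(v^\circ)\le-1/\xi$ for every $o$.

This is the scaling produced by sampling a game on a fixed time interval. It permits terminal costs and requires no continuity in time. We call an equilibrium *bounded* if $\|v\|\le\xi$. We call the expert game *strongly monotone* if $\langle z,Mz\rangle\ge\|z\|^2/\xi$ for all $z$.

A tuple $(A,B,\theta,K)$ is *bounded* if it satisfies the size bounds in items 1 and 2 with some constant in place of $\xi$. The distance between two tuples is
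$$\|A-A'\|_\infty/h+\|B-B'\|_\infty/h+|\theta-\theta'|+\|K-K'\|_\infty.$$

**Lemma 1.** *The following hold uniformly for large $T$.*

*(i) On bounded tuples, $U_{s,t}$, $P_t^i$, $\Phi_t/h$ and $M$ are bounded and Lipschitz. So are $Y$ and $\Gamma^*$, as operators from $\|\cdot\|_1$ to $\|\cdot\|_\infty$, and $\Psi$, from $\|\cdot\|$ to $\|\cdot\|_1$. For $\|v\|=\mathcal O(1)$, each $g_o$ and $\mathcal J^i$ is Lipschitz in the tuple and in $v$.*

*(ii) Suppose that a bounded tuple has $\|Z\|_\infty=\mathcal O(\epsilon)$, and that $(A',B',\theta')$ is within $\mathcal O(\epsilon)$ of its data. For small $\epsilon$, the primed Riccati equations have a unique solution $K'$, and $\|K'-K\|_\infty=\mathcal O(\epsilon)$.*

The proof is in Appendix A.

### B. Computation of costs with a unique equilibrium

Let $(K^E,v^E)$ be the observed equilibrium. We are given an estimate $(\tilde K,\tilde v)$ with
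$$\|\tilde K-K^E\|_\infty\le\delta,\qquad\|\tilde v-v^E\|\le\delta.$$
Regression on demonstrations provides such an estimate with high probability [2, Lemma 1]. Let $\mathcal A$ be any set of constraints known to be active at the observed equilibrium. It may be empty.

**Algorithm 1 (monotone cost identification).** Form $Z$, $M$, $Y$ and $\Gamma$ at $(A,B,\tilde K)$. Return a minimizer $(\theta^{id},\lambda^{id})$ of
$$\begin{aligned}\min_{\theta,\lambda,s}\quad&s\\ \text{s.t.}\quad&|\theta|+\|\lambda\|_1\le s,\quad Q_t^i\succeq0,\quad R_t^i\succeq hI,\quad M+M^*\succeq2I,\\ &\lambda\ge0,\quad\operatorname{supp}\lambda\subset\mathcal A,\\ &\|Z\|_\infty\le\delta s,\quad\|M\tilde v+Yl+\Gamma^*\lambda\|\le\delta s.\end{aligned} \tag{7}$$

For a fixed gain, $Z$ and $M$ are linear in $\theta$. Hence (7) is a semidefinite program.

**Proposition 1.** *Let Assumption 1 hold and let the observed equilibrium be bounded. For large $T$ and small $\delta$, problem (7) has a minimizer, with value $\mathcal O(1)$. If $\delta=0$, the observed policy is the unique equilibrium for $\theta^{id}$. In that case, the identified game also has a unique equilibrium under any other feasible constraints of the form (3).*

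The idea is to discount the expert's value functions. This preserves the policy and weakens the part of $M$ that couples different times. The proof is in Appendix B.

## III. Transferability in the constrained setting

We adapt the definition of [1] to games that may have several equilibria, and we bound the error in both directions.

**Definition 2.** Costs $\hat\theta$ are *$\nu$-transferable* to a set $\mathcal P$ if the following holds under each $(A',B')\in\mathcal P$. The game with costs $\hat\theta$ has a unique equilibrium $\hat\pi$, and the game with costs $\theta^E$ has an equilibrium $\pi'$ such that
$$|\mathcal J^i(\theta^E,\hat\pi)-\mathcal J^i(\theta^E,\pi')|\le\nu\qquad\text{for all }i.$$

The basic neighbourhood is
$$\mathcal P_1(\epsilon)=\{(A',B'):\ \|A'-A\|_\infty\le\epsilon h,\ \|B'-B\|_\infty\le\epsilon h\}.$$
Since $A_t-I$ and $B_t$ have order $h$, the number $\epsilon$ is a relative error.

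**Problem 1.** Determine the best worst-case order of $\nu$ in terms of $\epsilon$ and $T$.

The answer depends on how directly the inputs act on the constraints.

**Assumption 2 (relative degree $r$).** The constraints are stagewise: $g_{j,t}=c_{j,t}^0\bar x_t+d_{j,t}$ for $0\le t\le T$. Define $c_{j,t}^{s+1}=(c_{j,t+1}^sA_t-c_{j,t}^s)/h$ for $t\le T-s-1$. Wherever the terms are defined:

1. $|c_{j,t}^s|\le\xi$ for $s\le r$, and $|\nabla d_{j,t}|\le\xi$.
2. $c_{j,t+1}^sB_t=0$ for $s\le r-2$.
3. For each $x$ satisfying the constraints at time $t$, the rows $D_{j,t}=c_{j,t+1}^{r-1}B_t/h$ with $c_{j,t}^0x+d_{j,t}\ge-1/\xi$ form a matrix with a right inverse of norm at most $\xi$.

For $1\le k\le r$, let $\mathcal P_k(\epsilon)$ consist of the members of $\mathcal P_1(\epsilon)$ with
$$c_{j,t+1}^s(A_t'-A_t)=0,\qquad c_{j,t+1}^s(B_t'-B_t)=0\qquad(s\le k-2).$$
Such perturbations enter no difference of the constraints below order $k$. For $k=1$ there is no restriction.

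**Example 1.** *Two cars on a lane control their accelerations and keep a minimum mean gap. Under Euler sampling, $r=2$. A change in actuator gains has $k=2$. An error in the position update, such as slip, has $k=1$.*

We treat two cases together:
$$\begin{array}{lll}\text{(a) Assumption 1:}&\mathcal P=\mathcal P_1(\epsilon),&\rho=\sqrt\epsilon;\\[2pt] \text{(b) Assumptions 1 and 2:}&\mathcal P=\mathcal P_k(\epsilon),&\rho=\min\{\epsilon T^{r-k},\ \epsilon^{r/(2r-k)}\}.\end{array} \tag{8}$$
In both, $\epsilon\le\rho\le\sqrt\epsilon$ for $\epsilon\le1$.

### A. Policy perturbation under monotonicity

Call an operator $L=\Delta+V$ *admissible* if:

- $\Delta$ is block diagonal in time, and its blocks and their inverses are $\mathcal O(1)$;
- $\|Vz\|_\infty\le C\|z\|$ and $\langle z,Lz\rangle\ge\|z\|^2/C$ for all $z$.

By (5) and Lemma 1, a strongly monotone $M$ is admissible for large $T$.

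**Lemma 2.** *In either case of (8), let $g$ be the expert's constraint map. Let $g'$ be the map for $(A',B')\in\mathcal P$ and a gain with $\|K'-K^E\|_\infty=\mathcal O(\epsilon)$. Let $L$ be admissible, $\|q'\|_\infty=\mathcal O(1)$ and $\|q-q'\|=\mathcal O(\epsilon)$. For large $T$ and small $\epsilon$, the systems $\mathrm{VI}(L,q,g)$ and $\mathrm{VI}(L,q',g')$ have unique primal solutions $z$ and $z'$. Both have norm $\mathcal O(1)$, and*
$$\|z'-z\|=\mathcal O(\rho).$$

*Proof sketch.* The perturbation displaces the constraints by a sequence whose $k$th difference is $\mathcal O(\epsilon)$. Smooth this displacement over a time $\tau$. An input of size $\epsilon\tau^{k-r}$ reproduces the smooth part on the active constraints. The remainder has size $\epsilon\tau^k$ and contributes its square root. Balancing the two terms gives the exponent. Only the total mass of the multipliers is needed. The full proof is in Appendix C.

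### B. Policy perturbation without monotonicity

Without monotonicity, equilibria can merge and disappear. We show that this affects few linear costs, uniformly in $T$.

**Lemma 3.** *Let $G:\mathbb R^n\to\mathbb R^n$ be $\Lambda$-Lipschitz, let $\mathcal Q_0$ be a cube, and let $\eta>0$. There are a set $\mathcal E$ of volume at most $\eta$ and constants $C,\sigma_0>0$ with the following property. If $b\in\mathcal Q_0$, $G(b)\notin\mathcal E$, and a continuous map $G'$ satisfies $|G'-G|\le\sigma\le\sigma_0$ on the concentric triple $3\mathcal Q_0$, then*
$$G'(b')=G(b)\quad\text{for some }b'\in3\mathcal Q_0\text{ with }|b'-b|\le C\sigma.$$
*The constants depend only on $n$, $\Lambda$, $\eta$ and the side of $\mathcal Q_0$.*

The proof is in Appendix D. To apply the lemma, split $[T]$ into $m$ windows according to the value of $\lceil mt/T\rceil$. Put $n=Nn_xm$. For $a\in\mathbb R^n$, define
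$$(Ha)_t^i=h\,a^i_{\lceil mt/T\rceil},\qquad\theta^E(a)=(Q,\ l+Ha,\ R).$$
Thus $a$ adds a piecewise constant term to the linear costs. It changes neither $K^E$ nor $M$.

**Proposition 2.** *Consider either case of (8), and let $\eta>0$. There is $m=\mathcal O(1)$ such that, for large $T$, the following holds for all $a\in[-1,1]^n$ outside a set $\mathcal E$ of volume at most $\eta$. For every bounded equilibrium $(K^E,v^E)$ of $\theta^E(a)$, every small $\epsilon$, and every $(A',B')\in\mathcal P$, the game $(A',B',\theta^E(a))$ has an equilibrium with*
$$\|K'-K^E\|_\infty=\mathcal O(\epsilon),\qquad\|v'-v^E\|=\mathcal O(\rho).$$
*If the expert game is strongly monotone, $\mathcal E$ can be taken empty.*

*Proof.* Lemma 1 gives $K'$. Primes denote operators formed at $(A',B',K')$. In the strongly monotone case, apply Lemma 2 with
$$L=M',\qquad q'=Y'(l+Ha),\qquad q=Y(l+Ha)+(M-M')v^E.$$

In general, let $\Pi$ average a sequence over each window. For $T\ge2m$, each window has between $T/(2m)$ and $2T/m$ steps. We claim that
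$$\|Y(I-\Pi)\Psi z\|_\infty\le Cm^{-1/2}\|z\|, \tag{9}$$
with $C$ independent of $m$. Put $f=\Psi z$, so that $|f_s|\le Ch|z_s|$, and split the sum defining $(Y(I-\Pi)f)_t$ into windows. On a complete window, $(I-\Pi)f$ sums to zero and $U_{s,t+1}$ varies by at most $C/m$. The complete windows therefore contribute at most $C\|f\|_1/m\le C\|z\|/m$. There is at most one incomplete window. By the Cauchy–Schwarz inequality, it contributes at most $Cm^{-1/2}\|z\|$. This proves (9).

Since $\Phi_t/h=\operatorname{diag}_i(R_t^i/h)+\mathcal O(h)$, we can fix $m=\mathcal O(1)$ such that
$$L=2\Phi/h+Y(I-\Pi)\Psi$$
is admissible. Define the bounded map $S$, with values in $\mathbb R^n$, by $HS=\Pi\Psi$. Then $M=L+YHS$.

For $b\in\mathbb R^n$, let $z(b)$ solve $\mathrm{VI}(L,Y(l+Hb),g)$, and put
$$G(b)=b-Sz(b).$$
Strong monotonicity of $L$ makes $z$ and $G$ Lipschitz with constants $\mathcal O(1)$. The equilibrium offsets for $\theta^E(a)$ are exactly the sequences $z(b)$ with $G(b)=a$. In particular, $v^E=z(b^E)$, where $b^E=a+Sv^E$ lies in a fixed cube $\mathcal Q_0$ of side $\mathcal O(1)$. Take $\mathcal E$ from Lemma 3. It depends neither on $\epsilon$ nor on $(A',B')$.

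Define $L'$, $S'$, $z'$ and $G'$ in the same way for the new dynamics. By Lemma 1, $L'-L$ and $S'-S$ are $\mathcal O(\epsilon)$. Apply Lemma 2 with the operator $L'$ and with
$$q'=Y'(l+Hb),\qquad q=Y(l+Hb)+(L-L')z(b).$$
It gives $\|z'(b)-z(b)\|=\mathcal O(\rho)$ on $3\mathcal Q_0$. Hence $|G'-G|=\mathcal O(\rho)$ there. If $a\notin\mathcal E$, Lemma 3 provides $b'$ with $G'(b')=a$ and $|b'-b^E|=\mathcal O(\rho)$. Then $v'=z'(b')$ is an equilibrium offset, and
$$\|v'-v^E\|\le\|z'(b')-z(b')\|+\|z(b')-z(b^E)\|=\mathcal O(\rho).\qquad\square$$

### C. Transferability to neighbouring dynamics

**Theorem 1.** *Consider either case of (8), and let $\eta\in(0,1)$. There are positive constants $m,T_0,\epsilon_0,C$, depending only on $\xi,N,n_x,n_u,\eta$ and, in case (b), on $r$, with the following property.*

*For $T\ge T_0$, there is a set $\mathcal E$ occupying at most a fraction $\eta$ of $[-1,1]^{Nn_xm}$. Let the expert have costs $\theta^E(a)$, with $a$ in this cube and outside $\mathcal E$, and let it play any bounded equilibrium. Let $\delta\le\epsilon\le\epsilon_0$. Then the output $\theta^{id}$ of Algorithm 1 is $\nu$-transferable to $\mathcal P$ with*
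$$\nu=C\rho.$$
*The same holds for all costs $\hat\theta$ with $|\hat\theta-\theta^{id}|\le\epsilon$. The two equilibria in Definition 2 differ by at most $C\epsilon$ in their gains and $C\rho$ in their offsets.*

*If the expert game is strongly monotone, $\mathcal E$ is empty.*

*Proof.* The costs $\theta^E(a)$ satisfy Assumption 1 with $\xi+\sqrt{n_x}$ in place of $\xi$. By Proposition 1, the tuple $(A,B,\theta^{id},\tilde K)$ is bounded, $\|\lambda^{id}\|_1=\mathcal O(1)$, and both residuals in (7) are $\mathcal O(\epsilon)$.

Fix $(A',B')\in\mathcal P$. By Lemma 1, the game $(A',B',\hat\theta)$ has a unique Riccati gain $\hat K$, which is within $\mathcal O(\epsilon)$ of $K^E$. Its operators $\hat M$ and $\hat Y$ are within $\mathcal O(\epsilon)$ of those in (7). Hence $\hat M$ is admissible. With $\Gamma$ formed at $K^E$, set
$$q'=\hat Y\hat l,\qquad q=-\hat Mv^E-\Gamma^*\lambda^{id}.$$
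The last constraint of (7) and Lemma 1 give $\|q-q'\|=\mathcal O(\epsilon)$. Since $\lambda^{id}$ is supported on active constraints, $v^E$ solves $\mathrm{VI}(\hat M,q,g)$. By Lemma 2, the game $(A',B',\hat\theta)$ has a unique equilibrium $(\hat K,\hat v)$, and $\|\hat v-v^E\|=\mathcal O(\rho)$.

Proposition 2 gives an equilibrium $(K',v')$ for the expert costs with the same bounds. The triangle inequality bounds the distance between the two policies, and Lemma 1(i) bounds the difference between their cost values. $\square$

**Remark 1.** The proof uses only that $(\theta^{id},\lambda^{id},s)$ is feasible in (7) with $s=\mathcal O(1)$. The identified dual values may be far from the true ones. As in [1], the argument compares both new equilibria with the observed one. The next section shows that this loses only a constant factor in the worst case.

## IV. Case study: a matching lower bound for two cars

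Two cars at the minimum gap may be pressing against the constraint, or they may be content with that gap. One equilibrium does not distinguish these situations, which is an instance of the ambiguity described in [7]. We now measure its effect on transfer.

**Theorem 2.** *Fix $1\le k\le r$, and let $\rho$ be as in case (b) of (8). There are constants $\xi$ and $C$, depending only on $r$, such that the following exist for all large $T$ and small $\epsilon$:*

- *two strongly monotone two-player games with costs $\theta_0$ and $\theta_1$, which satisfy Assumptions 1 and 2, differ only in their linear costs, and have the same bounded equilibrium;*
- *dynamics $(A',B')\in\mathcal P_k(\epsilon)$ under which these games have unique equilibria $\pi_0'$ and $\pi_1'$, and every policy $\pi$ satisfies*
$$\max_{e\in\{0,1\}}\ \max_{i\in\{1,2\}}\big[\mathcal J^i(\theta_e,\pi)-\mathcal J^i(\theta_e,\pi_e')\big]\ge\rho/C. \tag{10}$$

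*If Assumption 2 is dropped, the same statement holds with $\mathcal P_1(\epsilon)$ and $\rho=\min\{\epsilon T,\sqrt\epsilon\}$.*

Any identification method receives the same data from both games, even if it is also given $Q$, $R$ and $(A',B')$. It therefore incurs the error (10) on one of them. Together with Theorem 1, this solves Problem 1 in case (b), and in case (a) when $T\ge\epsilon^{-1/2}$.

*Proof.* *Step 1: the system.* Each car is an Euler chain of $r$ integrators with a scalar input and zero initial mean. Let $y^i$ be the mean of its first coordinate, the position. Then $y^i=\mathcal I\bar u^i$, where
$$(\mathcal Iu)_t=h^r\sum_{s\le t-r}\binom{t-1-s}{r-1}u_s,\qquad(\nabla^r\mathcal Iu)_t=u_t\quad(t\le T-r).$$
Add an uncontrolled state with constant mean $1$. Take $\Sigma_0=I$ and $W_t=hI$. The constraints are
$$y_t^1-y_t^2+d_t\le0,\qquad d_t=\min\{0,\ th-1/4\}.$$
The inputs $u^1\equiv0$ and $u^2\equiv1$ satisfy them with a uniform margin. Assumption 2 holds with $D_t=(1,-1)$.

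*Step 2: the perturbation.* Fix a smooth nonzero function $\beta\ge0$, supported in $(0,1)$, with $|\beta^{(s)}|\le1$ for $0\le s\le2r$. For a large constant integer $n_0$, set
$$n_1=\max\{n_0,\lceil T\epsilon^{1/(2r-k)}\rceil\},\qquad\tau=n_1h,\qquad\varphi_t=\epsilon\tau^k\sum_j\beta(t/n_1-j).$$
The sum runs over the integers $j$ with $[jn_1,(j+1)n_1]\subset[T/3,2T/3]$. We have $|\nabla^s\varphi|\le\epsilon\tau^{k-s}$ for $s\le2r$, and $\epsilon\tau^{k-r}$ is comparable to $\rho$. With $\omega=\nabla^r\varphi$, we obtain
$$|\nabla^k\varphi|\le\epsilon,\qquad|\nabla^{2r}\varphi|\le1,\qquad\|\omega\|_\infty\le C\rho,\qquad h\|\omega\|_1\ge\rho/C. \tag{11}$$
For the last inequality, note that $\beta^{(r)}$ is bounded away from zero on some interval. For large $n_0$, a fixed fraction of the times in each period therefore have $|\omega_t|\ge\epsilon\tau^{k-r}/C$. For large $T$ and small $\epsilon$, the periods cover at least $T/6$ steps.

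To obtain $A'$, add $h\nabla^k\varphi_t$ times the uncontrolled state to the update of the $k$th coordinate of car 2. Keep $B'=B$. These dynamics belong to $\mathcal P_k(\epsilon)$, and they add $\varphi$ to $y^2$.

*Step 3: the costs.* In both games, take $Q=0$ and
$$R_t^1=\frac h{1+\sigma_t},\qquad R_t^2=\frac h{1-\sigma_t},\qquad\sigma_t=\tfrac12\operatorname{sign}\omega_t.$$
Under either dynamics, $K=0$ and $M=\operatorname{diag}(2R_t^i/h)\succeq\frac43I$. Thus equilibria are unique.

Let $\mathcal T=\{t:th\ge1/4\}$ and $X^i=h\sum_{t\in\mathcal T}y_t^i$. The linear costs of the two players are
$$(0,\ X^1)\ \text{ in }\theta_0,\qquad(-X^1,\ X^2)\ \text{ in }\theta_1.$$
Assumption 1 holds for both games. Under the expert dynamics, both have the equilibrium $v=0$. In $\theta_0$ the multiplier is zero, since player 2 cannot affect $X^1$. In $\theta_1$ it is $\lambda=h\mathbf 1_{\mathcal T}$.

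*Step 4: the new equilibria.* Since $\varphi\ge0$, the offset $v=0$ remains feasible under $A'$. It remains the equilibrium for $\theta_0$, so $\mathcal J^2(\theta_0,\pi_0')=0$.

For $\theta_1$, consider
$$v^1=\tfrac12(1+\sigma)\omega,\qquad v^2=-\tfrac12(1-\sigma)\omega,\qquad\lambda'=\lambda-h(\nabla^r)^\top\omega.$$
Since $\mathcal I(v^1-v^2)=\varphi$, the constraint values equal $d_t$, which vanish on $\mathcal T$. The sequence $(\nabla^r)^\top\omega$ is a shift of $\pm\nabla^{2r}\varphi$ and is supported in $\mathcal T$. By (11), $\lambda'\ge0$ and complementarity holds. Finally,
$$\mathcal I^\top(\lambda'-\lambda)=-h\omega,\qquad2R^1v^1=h\omega=-2R^2v^2.$$
These identities give stationarity for both players, so this policy is $\pi_1'$.

*Step 5: the cost gap.* We have $v^1=\omega/2+|\omega|/4$, and hence $y^1=\varphi/2+\mathcal I|\omega|/4\ge0$. The kernel of $\mathcal I$ is at least $h/C$ when $t-s\ge T/6$. By (11), $y_t^1\ge\rho/C$ for $t\ge5T/6$. Consequently,
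$$\mathcal J^1(\theta_1,\pi_1')\le C\rho^2-\rho/C.$$
For any policy $\pi$, the linear terms in $\mathcal J^1(\theta_1,\pi)+\mathcal J^2(\theta_0,\pi)$ cancel, so this sum is nonnegative. The two corresponding differences in (10) therefore add up to at least $\rho/C-C\rho^2$. This proves (10) for small $\epsilon$.

*Step 6: without Assumption 2.* Use the formula for $\varphi$ with $r=1$ and $k=0$. Then $\epsilon/\tau$ is comparable to $\min\{\epsilon T,\sqrt\epsilon\}$. Add a second uncontrolled state, whose mean $\bar z_t$ is zero under the expert dynamics. Replace the perturbation in Step 2 by adding $\epsilon h$ times the first uncontrolled state to the update of the second. This gives $\bar z_t=\epsilon th$.

Subtract $s_t\bar z_t$ from the constraint, where $s_t=\varphi_t/(\epsilon th)$ and $s_0=0$. Then $|s_t|\le3$, and the perturbation again relaxes the constraint by $\varphi$. Steps 3–5 apply unchanged. $\square$

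In $\theta_1$, the cars stay at the minimum gap by making fast corrections of size $\rho$. The time-varying weights divide this effort unevenly, which makes the pair drift. The drift benefits one player at the other's expense.

## V. Conclusion

We found the worst-case transfer rate of constrained inverse LQG games that are bounded, strictly feasible and finely sampled on a fixed time interval. For independent constraints of a common relative degree, the rate is set by that degree and by the level at which the dynamics change. In Example 1, a change in actuator gains gives a linear error, whereas slip can give an error of order $\min\{\epsilon T,\epsilon^{2/3}\}$. Outside a small set of linear costs, the upper bounds need no condition on the expert's complementarity matrix.

Our constants depend on the length of the time interval through $\xi$, and the lower bound uses rapidly varying data. Long time intervals, and the exact cost exponent for slowly varying weights, are not settled here.

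## References

[1] K. Ren and M. Kamgarpour, "Inverse linear quadratic Gaussian games: Constrained setting and transferability," arXiv:2609.29321, 2026.

[2] K. Ren and M. Kamgarpour, "Identifying time-varying costs in finite-horizon linear quadratic Gaussian games," arXiv:2511.14358, 2025.

[3] K. Ren, G. Salizzoni, M. E. Gürsoy, and M. Kamgarpour, "Chance-constrained linear quadratic Gaussian games for multi-robot interaction under uncertainty," *IEEE Control Syst. Lett.*, vol. 9, 2025.

[4] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1998.

[5] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[6] J. Inga, E. Bischoff, T. L. Molloy, M. Flad, and S. Hohmann, "Solution sets for inverse non-cooperative linear-quadratic differential games," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[7] A. Schlaginhaufen and M. Kamgarpour, "Identifiability and generalizability in constrained inverse reinforcement learning," *ICML*, 2023.

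[8] V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi, "Inferring transferable rewards via active inverse reinforcement learning," arXiv:2611.03296, 2026.

[9] S. M. Robinson, "Strongly regular generalized equations," *Math. Oper. Res.*, vol. 5, 1980.

[10] L. Tang and L. Zhang, "Stability of Lagrangian generalized Nash equilibriums," arXiv:2605.07173, 2026.

[11] V. Shikhman, "On local uniqueness of normalized Nash equilibria," arXiv:2205.13878, 2022.

[12] A. L. Dontchev and W. W. Hager, "Lipschitzian stability for state constrained nonlinear optimal control," *SIAM J. Control Optim.*, vol. 36, 1998.

[13] A. Hermant, "Stability analysis of optimal control problems with a second-order state constraint," *SIAM J. Optim.*, vol. 20, 2009.

[14] H. Attouch and R. J.-B. Wets, "Quantitative stability of variational systems II. A framework for nonlinear conditioning," *SIAM J. Optim.*, vol. 3, 1993.

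[15] R. S. Falk, "Error estimates for the approximation of a class of variational inequalities," *Math. Comp.*, vol. 28, 1974.

[16] S. Smale, "An infinite dimensional version of Sard's theorem," *Amer. J. Math.*, vol. 87, 1965.

[17] P. W. Jones, "Lipschitz and bi-Lipschitz functions," *Rev. Mat. Iberoam.*, vol. 4, 1988.

[18] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[19] G. David and S. Semmes, *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.

[20] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

## Appendix A. Proof of Lemma 1

(i) On bounded tuples, $F_t=I+\mathcal O(h)$, and $(F_t-I)/h$ is Lipschitz in the tuple. Products of at most $1/h$ such factors are bounded. By telescoping, they are also Lipschitz. This proves the claim for $U_{s,t}$.

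Unrolling the recursions gives
$$P_t^i=\sum_{s\ge t}U_{s,t}^\top\big(Q_s^i+K_s^{i\top}R_s^iK_s^i\big)U_{s,t},\qquad\bar x_t=U_{t,0}\mu_0+\sum_{s<t}U_{t,s+1}B_sv_s,$$
where the input term is absent at $s=T$. The state covariance is $U_{t,0}\Sigma_0U_{t,0}^\top+\sum_{s<t}U_{t,s+1}W_sU_{t,s+1}^\top$. In each sum, the coefficients are bounded and Lipschitz in $\|\cdot\|_1$, since $h\|v\|_1\le\|v\|$. So these quantities are bounded and Lipschitz.

The remaining claims follow from the definitions and the identity
$$\Gamma^*\lambda=Y(c^\top\lambda),\qquad(c^\top\lambda)_t^i:=\sum_o\lambda_oc_{o,t}^\top,\qquad\|c^\top\lambda\|_1\le C\|\lambda\|_1. \tag{12}$$

(ii) By (4), $hZ_t=\Phi_tK_t-(B_t^{i\top}P_{t+1}^iA_t)_i$. For bounded $P_{t+1}$, the matrix $\Phi_t/h=\operatorname{diag}_i(R_t^i/h)+\mathcal O(h)$ has a bounded inverse.

Put $e_t=\max_i|P_t^{i\prime}-P_t^i|$. As long as $e_{t+1}\le1$, the equation $Z_t'=0$ determines $K_t'$ uniquely, and
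$$|K_t'-K_t|\le C(e_{t+1}+\epsilon),\qquad e_t\le(1+Ch)e_{t+1}+Ch\epsilon+\max_i|Q_t^{i\prime}-Q_t^i|.$$
The discrete Gronwall inequality gives $e_t\le C\epsilon$. For small $\epsilon$, the induction therefore continues down to $K_0'$. $\square$

## Appendix B. Proof of Proposition 1

Here and in Appendix C, we use a standard fact [20]: if $L+L^*\succ0$ and the polyhedron $\{g\le0\}$ is nonempty, then (6) has a solution, and its primal part is unique.

Also, pairing the first equation of (6) with $v-v^\circ$ gives
$$\langle Lv+q,v-v^\circ\rangle+\|\lambda\|_1/\xi\le0. \tag{13}$$
In particular, the expert's multiplier satisfies $\|\lambda^E\|_1=\mathcal O(1)$.

*Quadratic costs.* Form all operators at the expert tuple. For a constant $\kappa>0$, put $\gamma_t=e^{-\kappa th}$ and
$$\check R_t^i=\gamma_tR_t^i,\qquad\check Q_t^i=\gamma_tQ_t^i+(\gamma_{t-1}-\gamma_t)P_t^i\succeq0.$$
Induction in (4) gives $\check P_t^i=\gamma_{t-1}P_t^i$. Hence $\check Z=0$ and $\check M=M\operatorname{diag}(\gamma_t)$.

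The $(t,s)$ block of $Y\Psi$ is $\mathcal O(h)$ and vanishes unless $s>t$. With $\check z_t=\gamma_t^{1/2}z_t$, we obtain for large $T$
$$\langle z,\check Mz\rangle\ge\frac{\|\check z\|^2}\xi-Ch^2\sum_{t<s}e^{-\kappa(s-t)h/2}|\check z_t||\check z_s|\ge\Big(\frac1\xi-\frac{2C}\kappa\Big)\|\check z\|^2.$$
Here $C$ does not depend on $\kappa$. Fixing $\kappa=4C\xi$ makes $\check M$ strongly monotone, uniformly in $T$.

*Linear costs.* Put $f=l+\Psi v^E+c^\top\lambda^E$. By (6) and (12),
$$2\Phi v^E/h+Yf=0,\qquad\|f\|_1=\mathcal O(1).$$
For each player, set
$$\zeta_t=\sum_{s\ge t}U_{s,t}^\top f_s,\qquad\check f_t=\gamma_tf_t+(\gamma_{t-1}-\gamma_t)\zeta_t.$$
Induction gives $\sum_{s\ge t}U_{s,t}^\top\check f_s=\gamma_{t-1}\zeta_t$, so $(Y\check f)_t=\gamma_t(Yf)_t$. Thus $\check l=\check f-\check\Psi v^E$ satisfies $\check Mv^E+Y\check l=0$, and $|\check\theta|=\mathcal O(1)$.

*Feasibility.* Multiply $\check\theta$ by a constant so that $\check R_t^i\succeq hI$ and $\check M+\check M^*\succeq4I$. By Lemma 1 and (4), replacing $(K^E,v^E)$ by $(\tilde K,\tilde v)$ changes $\check M$ and both residuals by $\mathcal O(\delta)$. Therefore $(\check\theta,0,s)$ is feasible in (7) for some $s=\mathcal O(1)$. The sublevel sets are compact, so a minimizer exists.

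If $\delta=0$, the minimizer satisfies $Z=0$ and (6) at the observed policy. Lemma 1(ii) gives uniqueness of the gain. The standard fact above gives existence and uniqueness of the offset under any feasible constraints. $\square$

## Appendix C. Proof of Lemma 2

### 1) Preliminary bounds

By Lemma 1, $g'(v^\circ)\le-1/(2\xi)$ for small $\epsilon$. Both systems therefore have unique primal solutions. Let $\lambda$ and $\lambda'$ be multipliers for them. Inequality (13), its primed version and strong monotonicity give
$$\|z\|+\|z'\|+\|\lambda\|_1+\|\lambda'\|_1\le C.$$
Since $\Delta z'=-Vz'-q'-\Gamma'^*\lambda'$, we also have $\|z'\|_\infty\le C$.

### 2) The basic inequality

Put
$$e=z'-z,\qquad\kappa=\lambda'-\lambda,\qquad\mathcal S=\operatorname{supp}\kappa,\qquad\varphi=g'(z')-g(z').$$
Then $\|\varphi\|_\infty\le C\epsilon$. Subtracting the stationarity equations gives $\|\Gamma^*\kappa+Le\|\le C\epsilon$. Complementarity gives
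$$\kappa^\top(\Gamma e+\varphi)=\kappa^\top\big(g'(z')-g(z)\big)=-\lambda'^\top g(z)-\lambda^\top g'(z')\ge0.$$
Hence, for any input sequence $y$,
$$0\le\langle\Gamma^*\kappa,e+y\rangle+\kappa^\top(\varphi-\Gamma y).$$
The first term is at most $-\|e\|^2/C+C(\|e\|+\epsilon)(\|y\|+\epsilon)$. Young's inequality now yields
$$\|e\|\le C\Big(\epsilon+\|y\|+\max_{o\in\mathcal S}|(\varphi-\Gamma y)_o|^{1/2}\Big). \tag{14}$$
Taking $y=0$ gives $\|e\|\le C\sqrt\epsilon$. This proves case (a). From now on, let Assumption 2 hold.

### 3) Tracking on the active constraints

If $(j,t)\in\mathcal S$, then $g_{j,t}(z)=0$ or $g_{j,t}'(z')=0$. In either case,
$$g_{j,t}(z)\ge-C\sqrt\epsilon\ge-1/(2\xi). \tag{15}$$
Let $\chi_{t+1}=F_t\chi_t+B_ty_t$, with $\chi_0=0$. Item 2 of Assumption 2 gives
$$\nabla^s(\Gamma y)_{j,t}=c_{j,t}^s\chi_t\quad(s<r),\qquad\nabla^r(\Gamma y)_{j,t}=(c_{j,t}^r-D_{j,t}K_t^E)\chi_t+D_{j,t}y_t. \tag{16}$$
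In particular, the constraints at times $t<r$ do not depend on the input. By strict feasibility and (15), they do not belong to $\mathcal S$.

*Claim. Suppose that $\psi_{j,t}=0$ for $t<r$, and that $|\nabla^r\psi_{j,t}|\le\gamma$ for all $j$ and $t$. Then some $y$ with $\|y\|\le C\gamma$ satisfies $\Gamma y=\psi$ on $\mathcal S$.*

To prove the claim, note that $\nabla c_j^0$ and $\nabla d_j$ are bounded. Since $\|z\|\le C$,
$$|g_{j,t}(z)-g_{j,t'}(z)|\le C(h|t-t'|)^{1/2}.$$
For a small constant $\tau_0$, divide the horizon into blocks $[t_b,t_{b+1}]$ of between $\tau_0T$ and $2\tau_0T$ steps. Let $I_b$ contain each $j$ such that $(j,t)\in\mathcal S$ for some $t$ in block $b$ or $b+1$. By (15), if $\tau_0$ is small enough, every $j\in I_b$ satisfies $g_{j,t}(z)\ge-1/\xi$ throughout block $b$. The rows $D_{j,t}$, $j\in I_b$, therefore have a bounded right inverse there.

We construct $y$ forward in time. Write $\zeta=\Gamma y-\psi$. By (16), the differences of $\zeta_j$ of order below $r$ at $t_b$ are determined by $\chi_{t_b}$. They are $\mathcal O(\gamma+|\chi_{t_b}|)$, because all differences of $\psi_j$ up to order $r$ are bounded by $\gamma$. Let $p_j$ be the polynomial of degree below $r$ with these differences at $t_b$.

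Let $\beta_t$ sample a smooth cutoff that equals $1$ on the first third of the block and $0$ from the last third onward. Its differences up to order $r$ are $\mathcal O(1)$. For $t_b\le t<t_{b+1}$ with $t\le T-r$, use the right inverse in (16) to impose
$$\nabla^r\zeta_{j,t}=\nabla^r(\beta p_j)_t,\qquad j\in I_b.$$
Set $y_t=0$ if $t>T-r$ or $I_b$ is empty.

For large $T$, the sequences $\zeta_j$ and $\beta p_j$ have the same first $r$ values in the block. They therefore agree up to time $\min\{t_{b+1}+r-1,T\}$. Thus, for $j\in I_b$, all differences of $\zeta_j$ of order below $r$ vanish at the start of the next block.

Now let $(j,t)\in\mathcal S$ with $t$ in block $b$. Then $j\in I_b$, and either $b$ is the first block or $j\in I_{b-1}$. In both cases $p_j=0$, so $\zeta_{j,t}=0$.

Finally, $|y_t|\le C(\gamma+|\chi_t|+|\chi_{t_b}|)$ on block $b$. Applying Gronwall's inequality on each of the at most $1/\tau_0$ blocks gives $\|y\|_\infty\le C\gamma$. This proves the claim.

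### 4) Regularity of the displacement

Let $\bar x'$ and $\bar x$ be the mean states driven by $z'$ in the new and expert closed loops, and put $\tilde x=\bar x'-\bar x$. Then $\varphi_{j,t}=c_{j,t}^0\tilde x_t$, $\tilde x_0=0$, and
$$\tilde x_{t+1}=F_t\tilde x_t+f_t,\qquad f_t=(F_t'-F_t)\bar x_t'+(B_t'-B_t)z_t'.$$
Since $\|z'\|_\infty\le C$, we have $|f_t|\le Ch\epsilon$ and $|\tilde x_t|\le C\epsilon$. Moreover,
$$F'-F=(A'-A)-(B'-B)K'-B(K'-K^E),$$
so $c_{j,t+1}^sf_t=0$ for $s\le k-2$. It follows that $\nabla^s\varphi_{j,t}=c_{j,t}^s\tilde x_t$ for $s<k$, and that
$$\nabla^k\varphi_{j,t}=c_{j,t}^k\tilde x_t+h^{-1}c_{j,t+1}^{k-1}(f_t-B_tK_t^E\tilde x_t).$$
Therefore,
$$\varphi_{j,t}=0\quad(t<k),\qquad\|\nabla^k\varphi\|_\infty\le C\epsilon. \tag{17}$$
Both properties persist when $\varphi$ is extended by zero to negative times.

### 5) Choice of the tracked sequence

Put $\tau=\epsilon^{1/(2r-k)}$.

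If $\tau\le h$, then $\rho=\epsilon h^{k-r}$. Let $\psi=\varphi$ for $t\ge r$, and $\psi=0$ before. By (17), $|\varphi_{j,t}|\le C\epsilon h^k$ for $t<r$. Hence $\|\nabla^r\psi\|_\infty\le C\epsilon h^{k-r}$. Since $\psi=\varphi$ on $\mathcal S$, the claim and (14) give $\|e\|\le C\rho$.

If $\tau>h$, then $\rho=\epsilon^{r/(2r-k)}$. Let $\mathcal M$ replace each term of a sequence by the average of the preceding $\lceil\tau/h\rceil$ terms. This operator commutes with $\nabla$ and satisfies
$$\|\mathcal Mf\|_\infty\le\|f\|_\infty,\qquad\|(I-\mathcal M)f\|_\infty\le2\tau\|\nabla f\|_\infty,\qquad\|\nabla\mathcal Mf\|_\infty\le\tfrac2\tau\|f\|_\infty.$$
Use the Steklov-type approximation
$$\psi=\varphi-(I-\mathcal M^r)^k\varphi.$$
It equals $\mathcal M^r$ times a fixed polynomial in $\mathcal M$, applied to $\varphi$. Thus $\psi$ vanishes for $t<r$, and (17) gives
$$\|\varphi-\psi\|_\infty\le C\epsilon\tau^k=C\rho^2,\qquad\|\nabla^r\psi\|_\infty\le C\epsilon\tau^{k-r}=C\rho.$$
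The claim and (14) again give $\|e\|\le C\rho$. $\square$

## Appendix D. Proof of Lemma 3

Fix $\tau\in(0,1)$. Call a dyadic subcube $\mathcal Q$ of $\mathcal Q_0$, with side $\ell$, *flat* if some affine map is uniformly within $\tau\ell$ of $G$ on $3\mathcal Q$. We use the following standard form of Dorronsoro's theorem [18]; see also [19]. For a $\Lambda$-Lipschitz map $G$, summing over all generations,
$$\sum_{\mathcal Q\text{ not flat}}\operatorname{vol}\mathcal Q\le C(n,\Lambda,\tau)\operatorname{vol}\mathcal Q_0. \tag{18}$$

*The exceptional set.* Choose one affine approximation for each flat cube. Its linear part $D$ satisfies $|D|\le\Lambda+2$. Call the cube *thin* if the smallest singular value of $D$ is below $3\tau$.

For a thin cube, $G(\mathcal Q)$ lies in a box with one side at most $C\tau\ell$ and all other sides at most $C\ell$. Here $C$ depends only on $n$ and $\Lambda$. Every thin cube lies in a maximal thin cube, and the maximal ones have disjoint interiors. The images of all thin cubes therefore cover a volume of at most $C\tau\operatorname{vol}\mathcal Q_0$. Choose $\tau$ so that this is at most $\eta/2$.

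Let $\mathcal X$ be the set of points lying in more than $n_0$ cubes that are not flat. By (18),
$$\operatorname{vol}G(\mathcal X)\le\Lambda^n\operatorname{vol}\mathcal X\le\Lambda^nC(n,\Lambda,\tau)\operatorname{vol}\mathcal Q_0/n_0.$$
Choose $n_0$ so that this is at most $\eta/2$. Let $\mathcal E$ be the union of $G(\mathcal X)$ and the images of the thin cubes.

*Persistence of solutions.* Let $\ell_0$ be the side of $\mathcal Q_0$, and set $\sigma_0=\tau2^{-n_0}\ell_0$. Suppose that $G(b)\notin\mathcal E$ and $0<\sigma\le\sigma_0$. Consider cubes containing $b$ in the $n_0+1$ finest generations whose side is at least $\sigma/\tau$. One of these cubes is flat, and it is not thin. Its side satisfies
$$\sigma/\tau\le\ell\le2^{n_0+1}\sigma/\tau.$$
For $|y|\le\ell$, the point $b+y$ lies in the triple of this cube, so
$$|G'(b+y)-G(b)-Dy|\le\sigma+2\tau\ell\le3\tau\ell.$$
Since $|D^{-1}|\le1/(3\tau)$, the continuous map
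$$y\mapsto y-D^{-1}\big(G'(b+y)-G(b)\big)$$
sends the ball $\{|y|\le\ell\}$ into itself. By Brouwer's theorem it has a fixed point $y$. The point $b'=b+y$ lies in $3\mathcal Q_0$ and satisfies $G'(b')=G(b)$ and $|b'-b|\le2^{n_0+1}\sigma/\tau$. $\square$
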